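# The price of ideal adaptation for real signals in complex wavelet bases and tight frames of bounded redundancy

Claude

*Autonomous unpublished manuscript*

**Summary.** A real signal observed in Gaussian white noise can be estimated with risk about $2\log n$ times the ideal keep-or-kill risk in a real orthonormal basis, and no smaller factor is possible. The same factor appears in the standard bounds for redundant transforms. We find the best factor, over all estimators, for every norm-preserving transform, real or complex, whose coefficient variances are bounded below. It equals an explicit quantity $\Lambda^*$, computed from the covariance matrix of the transformed noise, up to an error of order $\sqrt{\Lambda^*\log\Lambda^*}+\log\log n$. No localisation or incoherence is assumed. For every periodic, compactly supported, orthonormal wavelet transform with a non-real filter, the best factor is asymptotic to $(2/\nu)\log n$ for an integer $\nu\ge2$. If the oracle must discard the finest level, the factor has exact order $\log n/\log\log n$, whereas for real wavelets it is still $2\log n$. Each transform is measured against its own ideal risk, and our optimal estimator is not constructive.

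*Keywords:* Complex-valued wavelets; Expectation threshold; Oracle inequality; Tight frames; Uncertainty principle.

## 1 Introduction

Much of the theory of wavelet shrinkage rests on the oracle inequality of Donoho and Johnstone (1994). Suppose that we observe

$$y=g+z,\qquad g\in\mathbb R^n,\quad z\sim N_n(0,I_n),\tag{1}$$

where the known noise level has been scaled to one. In a real orthonormal basis, thresholding comes within a factor of about $2\log n$ of an oracle that knows which coefficients to keep. No estimator does asymptotically better. This factor is the price of ideal adaptation.

Barber and Nason (2003) found that complex wavelets denoise real signals very well. They sought a theoretical explanation through a risk bound for one coefficient, but their bound was slightly weaker than its real counterpart. They also showed that the real and imaginary parts of different coefficients are correlated, and suggested that this might be exploited.

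We show that this correlation structure determines the price of ideal adaptation. The classical lower bound uses signals with isolated large coefficients. The complex coefficients of a *real* signal satisfy linear constraints, which can force large coefficients to occur in groups. An estimator then has to search for each group only once. Our main theorem quantifies this for arbitrary unitary matrices and for tight frames of bounded redundancy.

Section 2 sets out the problem and reviews earlier work. Section 3 gives the general formula, and section 4 evaluates it for complex wavelets. Section 5 contains some discussion. The longer proofs are in the appendices.

## 2 Transforms and oracle inequalities

### 2.1 Ideal risk

Let $W$ be a complex $p\times n$ matrix with $\|Wg\|=\|g\|$ for all $g\in\mathbb R^n$. Real orthonormal bases, complex unitary bases and Parseval frames are all of this form. We write $x_S$ for the vector $x$ with its entries outside $S$ set to zero, and $X_{SS}$ for a principal submatrix. Matrix norms are operator norms.

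Let $v_i=E|(Wz)_i|^2$ and $v(S)=\sum_{i\in S}v_i$. The oracle may keep any coefficients in a given set $I\subseteq\{1,\dots,p\}$. Unless we say otherwise, $I$ contains every index. The *ideal risk* is

$$R(g)=\min_{S\subseteq I}\big\{v(S)+\|(Wg)_{S^c}\|^2\big\}.\tag{2}$$

When every index is allowed, this is the familiar sum $\sum_i\min\{|(Wg)_i|^2,v_i\}$. The *price of ideal adaptation* is

$$\Lambda=\inf_{\hat g}\ \sup_{g\in\mathbb R^n}\frac{E\|\hat g-g\|^2}{1+R(g)},$$

where the infimum is over all estimators.

We say that the *redundancy* is at most $\rho\ge1$ if $v_i\ge1/\rho$ for all $i\in I$. A unitary matrix has redundancy one. Averaging over $\rho$ real or complex bases, by stacking them and dividing by $\sqrt\rho$, gives redundancy $\rho$.

### 2.2 Earlier work

For real orthonormal bases, Donoho and Johnstone (1994) proved that $\Lambda\sim2\log n$; see also Foster and George (1994). Their upper bound extends to tight frames, with factor $2\log p+1$, by adding up the risks of individual coefficients. Versions appear in Coifman and Donoho (1995), Candès (2006) and Haltmeier and Munk (2014). De Canditiis *et al.* (2013) study oracle risks that account for the correlation between frame coefficients.

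Sardy (2000) treats complex signals, whose coefficients are free parameters. Cai (1999) removes the logarithmic factor by comparing with an oracle that acts on blocks. Here the oracle acts on single coefficients. We know of no earlier characterisation of $\Lambda$ for general unitary matrices or frames applied to real signals.

### 2.3 Noise structure and leakage

The *leakage* of a set $S$ is the least fraction of its energy that a real signal must place outside $S$:

$$\lambda(S)=\min\big\{\|(Wh)_{S^c}\|^2:\ h\in\mathbb R^n,\ \|h\|=1\big\}.$$

In particular $\lambda(\emptyset)=1$. A lower bound on the leakage of small sets is an uncertainty principle in the sense of Donoho and Stark (1989). Leakage can be read off from the noise covariance computed by Barber and Nason (2003).

**Proposition 1** *Let $S$ be non-empty. Then $1-\lambda(S)$ is the largest eigenvalue of the covariance matrix of the real and imaginary parts of $(Wz)_i$, $i\in S$. If $W$ is unitary, then $\lambda(S)$ is the smallest eigenvalue of that matrix, and*

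$$\lambda(S)=\min_f\|\operatorname{Im}f\|^2=\tfrac12\big\{1-\|(WW^T)_{SS}\|\big\},\tag{3}$$

*where $f$ runs over the unit vectors of $\mathbb C^n$ for which $Wf$ is supported on $S$.*

*Proof: See appendix A.*

## 3 The price of ideal adaptation

### 3.1 A formula for the price

A set $S$ carries a real signal with energy $L$ and ideal risk at most $v(S)+L\lambda(S)$. If there are $M$ disjoint sets in which that signal might lie, it cannot be found until $L$ reaches about $2\log M$. This suggests defining $\Lambda^*$ by

$$\frac1{\Lambda^*}=\min_{M\ge2}\ \min_{S_1,\dots,S_M}\ \max_{1\le m\le M}\left\{\lambda(S_m)+\frac{v(S_m)}{2\log M}\right\},\tag{4}$$

where $S_1,\dots,S_M$ are pairwise disjoint, possibly empty, subsets of $I$. Our main result says that this way of hiding a signal accounts for essentially the whole price. It is proved in appendix B.

**Theorem 1** *There is a universal constant $K$ such that, for every norm-preserving $W$ with $p\ge8$ rows, and every $I$ for which the redundancy is at most $\rho$,*

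$$\Lambda^*-K\sqrt{\Lambda^*\log(2\Lambda^*)}\ \le\ \Lambda\ \le\ \Lambda^*+K\rho\log(\rho\log p).\tag{5}$$

*The lower bound needs no assumption on the redundancy.*

For bounded redundancy it follows that $\Lambda\sim\Lambda^*$ whenever $\Lambda^*/\log\log p\to\infty$. In a real orthonormal basis every singleton has zero leakage, so $\Lambda^*=2\log|I|$ for $|I|\ge2$. This recovers the theorem of Donoho and Johnstone.

### 3.2 First consequences

For unitary $W$, let $\tau_i=\lambda(\{i\})$ be the smaller eigenvalue of the $2\times2$ noise covariance matrix of coefficient $i$. It vanishes exactly when row $i$ is real up to a phase.

**Corollary 1** *Consider a sequence of $n\times n$ unitary matrices with $n\to\infty$.*

*(a) $\Lambda\sim2\log n$ if and only if, for each $\epsilon>0$ and all large $n$, at least $n^{1-\epsilon}$ rows have $\tau_i\le\epsilon/\log n$.*

*(b) If every $\tau_i\ge1/(2\log n)$, then $\Lambda\le\log n+O(\log\log n)$.*

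*(c) If every entry of $WW^T$ has modulus at most $1/\log n$, then $\Lambda=O(\log\log n)$.*

*The conclusion of (c) also holds for the average of two real orthonormal bases whose mutual inner products have modulus at most $1/\log n$.*

*Proof.* A family in (4) that contains an empty set has value at least one. In any other family $M\le n$ and $v(S_m)=|S_m|\ge1$. The value is therefore $\{1+o(1)\}/(2\log n)$ exactly when the sets are singletons, $\log M\sim\log n$, and the leakages are uniformly $o(1/\log n)$. This proves (a). In (b), singletons and larger sets both have value at least $1/\log n$.

In (c), a set with $|S|\le\frac12\log n$ has $\lambda(S)\ge\frac14$ by (3), and a larger set has $v(S)/(2\log n)\ge\frac14$. Hence $\Lambda^*\le4$. For two real bases, $v(S)=|S|/2$, and proposition 1 gives $\lambda(S)\ge\frac14$ when $|S|\le\log n$. There are at most $n$ disjoint larger sets, so again $\Lambda^*\le4$. ∎

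### 3.3 Method of proof

The difficulty lies in the upper bound. Formula (4) is governed by small sets, while the oracle's set may be very large. A general transform has no notion of distance, and many weak correlations can add up to a strong one.

We split the oracle's set into a part with a short description and a remainder made of almost independent clusters. Weak correlations are negligible on a sparse *random* set (Bourgain and Tzafriri, 1991; Tropp, 2008). The theorem of Park and Pham (2024) turns this into a statement about *every* set: if weak correlations matter on it, then it contains a subset with a short description. We remove such subsets repeatedly, and then keep or kill each remaining cluster as a whole.

Describing a connected set by a root and a walk is standard in structured sparsity (Huang *et al.*, 2011), where the graph is assumed to be given. The division of $\log n$ by a minimal group size resembles the bound on the number of small cuts in a graph (Karger and Stein, 1996).

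## 4 Results for complex wavelets

Let $a_0,\dots,a_{\ell-1}$ be a finite orthonormal low-pass filter, with $a_0\ne0$, $\ell$ even and $\sum a_k=\sqrt2$. We assume that its scaling function $\phi$, normalised by $\int\phi=1$, has orthonormal integer translates. The complex Daubechies filters of Lawton (1993) and Lina and Mayrand (1995) are examples.

Put $b_k=(-1)^k\bar a_{\ell-1-k}$. Starting from the coordinate sequences $\phi_{0,k}$ on $\mathbb Z$, define

$$\phi_{j,k}=\sum_la_l\,\phi_{j-1,2k+l},\qquad\psi_{j,k}=\sum_lb_l\,\phi_{j-1,2k+l}.$$

We call $j$ the *depth*, so depth one is the finest level. For $n=2^J$, let $W$ be the periodic discrete wavelet transform. Its rows are the conjugates of the periodised $\psi_{j,k}$, $1\le j\le J$, and of $\phi_{J,0}$, to which we assign depth $J$.

Let $\nu$ be the least number of terms in a finite complex linear combination of the $\psi_{j,k}$ that is a non-zero real sequence on $\mathbb Z$. For a real filter $\nu=1$. The following theorem is proved in appendix C.

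**Theorem 2** *Suppose that the filter is fixed and not real, and let $n=2^J\to\infty$.*

*(a) We have $2\le\nu<\infty$. If the oracle may keep any coefficient, then*

$$\Lambda\sim\frac2\nu\log n.$$

*For Lawton's symmetric six-tap filter with three vanishing moments, $4\le\nu\le7$.*

*(b) If the oracle may keep only coefficients of depth greater than $r$, where $1\le r\le J/2$, then for large $n$*

$$K_1\frac{\log n}{\log\log n}\le\Lambda\le K_2\frac{\log n}{\log\log n},$$

*where $K_1,K_2>0$ depend only on the filter.*

For a real filter, the price in (b) is asymptotic to $2\log(n/2^r)$. Thus, once the finest level is discarded, real and complex wavelets have prices of different orders. The reason is an uncertainty principle, lemma 5: away from the finest and coarsest levels, $k$ complex wavelets always miss a fraction at least $e^{-K_0k}$ of the energy of a real signal.

## 5 Conclusions and discussion

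The factor $2\log n$ is a property of real bases. Among unitary transforms it survives only when many basis vectors are almost exactly real. For every norm-preserving transform of bounded redundancy it should be replaced by (4). In particular, for every non-real filter in section 4, some estimator improves on the classical factor by at least a half, asymptotically.

The scope of these results has three limits.

First, $R(g)$ depends on the transform. The usual upper bounds on it for smooth and piecewise polynomial signals rest on support length and vanishing moments, and so apply to real and complex wavelets alike. But a smaller price does not imply a smaller risk at each particular signal, and we claim no new minimax rate over smoothness classes.

Second, the upper bound is an existence result. We have not shown that a fast algorithm attains it, or that the estimators of Barber and Nason (2003) do.

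Third, full cycle-spinning has unbounded redundancy. Its ideal risk is the average of (2) over shifts, so the upper bounds of theorem 2 carry over by averaging the estimators. Its exact price is not determined here. We also do not know whether the $\log\log p$ term in (5) is needed.

## A Proof of proposition 1

Identify $\mathbb C^p$ with $\mathbb R^{2p}$, and let $W_R$ be the real $2p\times n$ matrix representing $W$. Then $W_R^TW_R=I_n$. The noise covariance $P=W_RW_R^T$ is the orthogonal projection onto $W\mathbb R^n$, and

$$\|P_{SS}\|=\max_{\|h\|=1}\|(Wh)_S\|^2=1-\lambda(S).\tag{6}$$

If $W$ is unitary and $x=Wf$, then $Px=W\operatorname{Re}f$, so $\langle x,Px\rangle=\|\operatorname{Re}f\|^2$. This gives the first equality in (3). Replacing $f$ by $if$ exchanges the norms of the real and imaginary parts, which gives the statement about the smallest eigenvalue.

Finally, $2\|\operatorname{Im}f\|^2=\|f\|^2-\operatorname{Re}(f^Tf)$ and $f^Tf=x^T\overline{WW^T}x$. By the Takagi factorisation, a complex symmetric matrix $X$ satisfies $\max_{\|x\|=1}\operatorname{Re}(x^TXx)=\|X\|$. This completes (3). ∎

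## B Proof of theorem 1

In this appendix $A=\Lambda^*$, and $K$ denotes universal constants. Taking empty sets in (4) shows that $A\ge1$. A family of non-empty sets has $M\le p$, so $A\le2\rho\log p$.

### B.1 The lower bound

We may assume that $A$ exceeds a large constant. Let $S_1,\dots,S_M$ attain (4), and put $L=2\log M$. By (6), $v(S_m)=\operatorname{tr}P_{S_mS_m}\ge1-\lambda(S_m)\ge\frac12$. Hence $L\ge A/2$.

Choose real unit vectors $h_m$ attaining $\lambda(S_m)$. Put $\epsilon=L/M\le\frac12$ and $\mu=\sqrt L-2\sqrt{\log L}$. Let $G=\sum_m\xi_mh_m$, where the $\xi_m$ are independent, take each of the values $\pm\mu$ with probability $\epsilon/2$, and are otherwise zero.

In (2), keep the union of those $S_m$ with $\xi_m\ne0$. Outside this union, $WG$ agrees with $\sum_m\xi_m(Wh_m)_{S_m^c}$. Since the $\xi_m$ are independent and centred,

$$ER(G)\le\epsilon\sum_m\{v(S_m)+L\lambda(S_m)\}\le L^2/A.\tag{7}$$

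Let $\beta$ be the Bayes risk for estimating $\xi_1$ from $X=\xi_1+N(0,1)$. For $X\le\sqrt L$, the posterior mean is at most

$$\mu\epsilon\exp(\mu\sqrt L-\mu^2/2)=\mu/L.$$

Given $\xi_1=\mu$, this event has probability at least $1-L^{-2}$. By symmetry, $\beta\ge\epsilon\mu^2(1-L^{-1})^2(1-L^{-2})$.

The sets are disjoint, so $\|\hat g-G\|^2\ge\sum_m\|(W\hat g-WG)_{S_m}\|^2$. To bound term $m$ from below, reveal all the $\xi_l$ with $l\ne m$. The problem reduces to the scalar one, so the term has expectation at least $\{1-\lambda(S_m)\}\beta$. Thus every estimator satisfies

$$E\|\hat g-G\|^2\ge L^2\big\{1-K\sqrt{(\log A)/A}\big\}.$$

By (7) and $L\ge A/2$, we have $1+ER(G)\le(1+4/A)L^2/A$. Dividing proves the lower bound.

### B.2 From subspaces to an estimator

We need a model selection bound of the kind given by Barron *et al.* (1999) and Leung and Barron (2006), with a constant close to 2 on the description length. We obtain it by integrating risk over noise levels, a device used by George *et al.* (2006).

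**Lemma 1** *Let $V_m$ be finitely many subspaces of $\mathbb R^n$, with weights $\pi_m>0$ of sum at most one, and let $0<\delta<1$. There is an estimator such that, for every $g$,*

$$E\|\hat g-g\|^2\le\mathcal B(g):=\frac1{1-\delta}\min_m\Big\{\operatorname{dist}(g,V_m)^2+2\log\frac1{\pi_m}+\dim V_m\log\frac1\delta\Big\}.$$

**Proof.** Let $G$ have a finitely supported prior, and let $m=m(G)$ attain the minimum. Put $Y_t=\sqrt t\,G+z$. Let $e(t)$ be the Bayes risk given $Y_t$, and $e_0(t)$ the Bayes risk given $Y_t$ and $m$.

The identity of Guo *et al.* (2005) states that the mutual information satisfies $\frac d{dt}\mathcal I(G;Y_t)=e(t)/2$. Apply it also conditionally on $m$, and use $\mathcal I(G;Y_t)=\mathcal I(m;Y_t)+\mathcal I(G;Y_t\mid m)$. This gives

$$\int_\delta^1\{e(t)-e_0(t)\}\,dt\le2\,\mathcal I(m;Y_1)\le2E\log(1/\pi_m).$$

Projecting $Y_t/\sqrt t$ onto $V_m$ shows that $e_0(t)\le E\{\operatorname{dist}(G,V_m)^2+t^{-1}\dim V_m\}$. Since $e$ is non-increasing, $e(1)\le E\mathcal B(G)$.

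By the minimax theorem for finite parameter sets, the constraints $E_g\|\hat g-g\|^2\le\mathcal B(g)+\epsilon$ can therefore be met for any finitely many pairs $(g,\epsilon)$ with $\epsilon>0$. Regard estimators as elements of $L^2$ of the law of $z$. Each constraint defines a convex set, which is closed by Fatou's lemma and hence weakly closed. For $g=0$ the set is bounded, hence weakly compact. So all the constraints can be met together. ∎

### B.3 Removing weak correlations

Put

$$\delta=\frac1{2A},\qquad\eta=\frac{c\,\delta^3}{\log p},\qquad L_0=\log(\rho\log p),$$

where $c\le\frac12$ is a small universal constant fixed in lemma 2. Then $\log(1/\eta)\le KL_0$.

Write $P$ in $2\times2$ blocks $P_{ij}$. Since $P$ is a projection, $\sum_j\|P_{ij}\|^2\le\operatorname{tr}P_{ii}\le2$. Join distinct $i,j\in I$ by an edge when $\|P_{ij}\|>\eta$. This graph has degrees at most $D=2/\eta^2$. A *cluster* is a non-empty connected subset of $I$.

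Let $B$ be obtained from $P_{II}$ by setting the diagonal blocks and the blocks of all edges to zero. In each row, the norms of the deleted blocks sum to at most $1+2/\eta$. Hence $\|B\|\le2+2/\eta$, and all entries of $B$ have modulus at most $\eta$.

For $F\subseteq I$, let $Q_F$ be the orthogonal projection onto

$$\{x-Px:\ x\text{ is supported on }F\},$$

and put $\partial F=\{i\in I:\operatorname{tr}(Q_F)_{ii}>\eta\}$. The set $\partial F$ increases with $F$. Since $Q_F$ has rank at most $2|F|$,

$$|\partial F|\le2|F|/\eta.\tag{8}$$

By positive semi-definiteness, the entries of $Q_F$ indexed by $I\setminus\partial F$ have modulus at most $\eta$.

We use two published results. In both, $U_q$ is a random set containing each point independently with probability $q$.

* **Random restriction** (Tropp, 2008, equation (4.3), rescaled). If $X$ is a $p\times p$ matrix, $p\ge8$, whose entries have modulus at most $\eta$, then
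$$E\|X_{U_qU_q}\|\le K\big(\eta\log p+\sqrt{q\log p}\,\|X\|\big).$$
* **Expectation thresholds** (Park and Pham, 2024, theorem 1.1). Let $\mathcal F$ be an increasing family of subsets of a set with at most $p$ points, with $\Pr(U_q\in\mathcal F)\le\frac12$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and
$$\sum_{G\in\mathcal G}\{q/(K\log p)\}^{|G|}\le\tfrac12.$$

**Lemma 2** *For each $F\subseteq I$ there is a family $\mathcal G_F$ of non-empty sets, with $\sum_{G\in\mathcal G_F}\eta^{5|G|}\le1$, such that every $U\subseteq I\setminus\partial F$ containing no member of $\mathcal G_F$ satisfies*

$$\|B_{UU}\|+\|(Q_F)_{UU}\|\le\delta^3.\tag{9}$$

**Proof.** The subsets of $I\setminus\partial F$ that violate (9) form an increasing family $\mathcal F$. Take $q=\eta^4$. Restrict $B$ and $Q_F$ to $I\setminus\partial F$, and split each into four real matrices, padded with zeros to size $p\times p$. The random restriction bound shows that the left side of (9) at $U_q$ has expectation at most $K\eta\log p=Kc\delta^3$.

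For small $c$, Markov's inequality gives $\Pr(U_q\in\mathcal F)\le\frac12$. Now apply the theorem of Park and Pham, noting that $\eta^5\le\eta^4/(K\log p)$ for small $c$. ∎

The next lemma shows that the leakages of the remaining clusters add up, however large the coefficients on $F$ may be.

**Lemma 3** *Let $F\subseteq S\subseteq I$. Suppose that $U=S\setminus F$ is disjoint from $\partial F$ and contains no member of $\mathcal G_F$. Then, for $g$ real and $d=Wg$,*

$$\|d_{S^c}\|^2\ge\sum_C\{\lambda(C)-2\delta^3\}\|d_C\|^2,$$

*where $C$ runs over the connected components of $U$.*

**Proof.** The ranges of $P$ and $Q_F$ are orthogonal, so $P'=P+Q_F$ is a projection. Both $d$ and $d_F=Pd_F+(d_F-Pd_F)$ lie in its range. So does $d_U+d_{S^c}$. Consequently

$$\|d_{S^c}\|^2\ge\|d_U-P'd_U\|^2=\|d_U\|^2-\langle d_U,Pd_U\rangle-\langle d_U,Q_Fd_U\rangle.$$

Between different components, $P$ agrees with $B$. Therefore

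$$\langle d_U,Pd_U\rangle=\sum_C\langle d_C,Pd_C\rangle+\langle d_U,Bd_U\rangle-\sum_C\langle d_C,Bd_C\rangle.$$

Bound the first sum by (6), and all terms involving $B$ or $Q_F$ by (9). ∎

### B.4 Weights for clusters

For a cluster $C$ with $\lambda(C)<1/A$, define

$$\theta(C)=\frac{A\,v(C)}{1-A\lambda(C)},\qquad\text{so that}\quad\theta(C)=A\{v(C)+\lambda(C)\theta(C)\}.\tag{10}$$

This is the largest energy at which we can afford to kill the cluster.

**Lemma 4** *These clusters can be given weights $\kappa(C)$, of sum at most one, such that*

$$2\log\{1/\kappa(C)\}\le\theta(C)+KL_0|C|.$$

**Proof.** Let $T=\lceil\log_2p\rceil$. For $1\le t<T$, let $\mathcal C_t$ consist of those with $\theta(C)<2\log2^t$. Let $\mathcal C_T$ contain them all.

If $t<T$ and $C\in\mathcal C_t$, then $\lambda(C)+v(C)/(2\log2^t)<1/A$. By (4), $\mathcal C_t$ does not have $2^t$ disjoint members. Also $|C|\le\rho\,\theta(C)\le2\rho T$. The union $H_t$ of a maximal disjoint subfamily therefore meets every member of $\mathcal C_t$, and $|H_t|\le2\rho T2^t$. For $t=T$, the set $H_T=I$ has the same two properties.

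At most $D^{2s}$ clusters of size $s$ contain a given point, because each is traced by a walk around a spanning tree. Let $t(C)$ be the least $t$ with $C\in\mathcal C_t$, and put

$$\kappa(C)=\big(2\rho T^22^{t(C)}\big)^{-1}(2D^2)^{-|C|}.$$

Summing over $t$, over the points of $H_t$ and over $s$ gives total weight at most one. By minimality, $2\{t(C)-1\}\log2\le\theta(C)$, and the bound follows. ∎

### B.5 Assembling the upper bound

We define weights on subsets of $I$ by a random procedure that does not involve $g$. It maintains a set $F$, a list of the points of $\partial F$, and a pointer. Initially $F$ and the list are empty. Whenever $F$ grows, the new points of $\partial F$ are appended in increasing order. At each step one of four moves is chosen, each with probability $\frac14$.

1. Advance the pointer by $x\ge1$ places, with probability $\eta(1-\eta)^{x-1}$, and add the point reached to $F$.
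2. Add a set $G\in\mathcal G_F$ to $F$, with probability $\eta^{5|G|}$.
3. Add a cluster $C$ to $F$, with probability $\kappa(C)$.
4. Stop and output $F$.

With any unused probability, or if the pointer passes the end of the list, there is no output. Let $\pi(F)$ be the probability of output $F$.

Let $V_F$ be the span of the real and imaginary parts of the rows of $W$ indexed by $F$. Then $\dim V_F\le2|F|$. For $d=Wg$ we have $W_R^Td_F\in V_F$ and $g-W_R^Td_F=W_R^Td_{F^c}$, so

$$\operatorname{dist}(g,V_F)^2\le\|d_{F^c}\|^2.\tag{11}$$

Now fix $g$, and let $S$ attain (2). We exhibit one run of the procedure, in two phases.

*First phase.* Perform any of the following for as long as one is possible.

* If the list contains a point of $S\setminus F$, use move 1 to add the first such point. No point of $S\setminus F$ is ever left behind the pointer, so this is a forward move.
* If $S\setminus F$ contains a member of $\mathcal G_F$, add it by move 2.
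* If $S\setminus F$ contains a cluster $C$ with $\lambda(C)<\delta/A$, add it by move 3. Such a cluster has $\theta(C)\le Av(C)/(1-\delta)$.

When this phase ends, lemma 3 applies, and every component $C$ of $S\setminus F$ has $\lambda(C)\ge\delta/A=2\delta^2$. Hence

$$\sum_C\lambda(C)\|d_C\|^2\le\frac{\|d_{S^c}\|^2}{1-\delta}.\tag{12}$$

*Second phase.* Call one of these components *heavy* if $\lambda(C)<1/A$ and $\|d_C\|^2>\theta(C)$, and *light* otherwise. Add the heavy components by move 3, and stop. By (10), the quantity

$$A\{v(C)+\lambda(C)\|d_C\|^2\}\tag{13}$$

is at least $\theta(C)$ for a heavy component, and at least $\|d_C\|^2$ for a light one.

Let $F$ now denote the output. The sets added were disjoint non-empty subsets of $S$, so there were at most $|S|+1$ moves. By (8), the pointer advanced at most $2|S|/\eta$ places, and $(1-\eta)^{2|S|/\eta}\ge e^{-4|S|}$. The probability of this run is a lower bound for $\pi(F)$, so lemma 4 gives

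$$2\log\frac1{\pi(F)}\le\sum_{C\text{ added by move 3}}\theta(C)+KL_0|S|+2\log4.$$

Combine this with (11), (12) and (13). Since $|S|\le\rho R(g)$ and $A/(1-\delta)\le A+1$,

$$\begin{aligned}\operatorname{dist}(g,V_F)^2+2\log\frac1{\pi(F)}&\le\|d_{S^c}\|^2+\frac{A\{v(S)+\|d_{S^c}\|^2\}}{1-\delta}+KL_0|S|+2\log4\\&\le(A+K\rho L_0)R(g)+2\log4.\end{aligned}$$

Also $\dim V_F\log(1/\delta)\le K\rho L_0R(g)$. Lemma 1, applied to the subspaces with $\pi(F)>0$, gives a single estimator with

$$E\|\hat g-g\|^2\le(A+K\rho L_0)\{1+R(g)\}$$

for every $g$. ∎

## C Proof of theorem 2

Constants may now depend on the filter. Since $W$ is unitary, $v(S)=|S|$. By theorem 1, it suffices to prove the asymptotic statements for $\Lambda^*$.

### C.1 An uncertainty principle

Given a large constant $K_0\ge\ell$, call an index *$k$-coarse* if its depth $j$ satisfies $n/2^j\le K_0k$. There are at most $2K_0k$ such indices.

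**Lemma 5** *For a non-real filter, $K_0$ can be chosen so that the following holds. If $|S|\le k$, and $S$ contains no index of depth one and no $k$-coarse index, then $\lambda(S)\ge e^{-K_0k}$.*

**Proof.** *Step 1: the symbols.* For $j\ge1$ put

$$\gamma_{j,m}=\sum_t\phi_{j,0}(t)\phi_{j,m}(t),\qquad\Gamma_j(\omega)=\sum_m\gamma_{j,m}e^{im\omega},\qquad D_j=1-|\Gamma_j|^2.$$

There is no conjugation in the first sum. Thus $\gamma_{j,m}$ is even in $m$, and it vanishes for $|m|\ge\ell$. Define $\Gamma_\infty$ and $D_\infty$ in the same way from $\int\phi(x)\phi(x-m)\,dx$.

The functions $2^{j/2}\phi_{j,0}(\lfloor2^jx\rfloor)$ converge to $\phi$ in $L^2$, because their Fourier transforms converge pointwise and all the norms equal one. It follows that $\Gamma_j\to\Gamma_\infty$. It also follows that $\sup_t|\phi_{j,0}(t)|\to0$, and hence that $\sup_t|\psi_{j,0}(t)|\to0$.

We claim that $D_j\not\equiv0$ for $1\le j\le\infty$. An even trigonometric polynomial of modulus one is constant. So $D_j\equiv0$ would give $|\gamma_{j,0}|=1$, and $\phi_{j,0}$ (or $\phi$) would be real up to a phase. As its sum (or integral) is positive, it would be real.

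If $\phi$ is real, so is $a_m=\sqrt2\int\phi(x)\overline{\phi(2x-m)}\,dx$. For finite $j$, the generating polynomial of $\phi_{j,0}$ is $a(\zeta)a(\zeta^2)\cdots a(\zeta^{2^{j-1}})$, where $a(\zeta)=\sum a_m\zeta^m$. Divide it by its constant term. The coefficient of $\zeta^m$ is then $a_m/a_0$ plus an integer polynomial in the earlier ratios. By induction all the ratios are real, and $\sum a_m=\sqrt2$ makes the filter real. This proves the claim.

Define $F_j$ by $F_j(2\omega)=D_j(\omega)D_j(\omega+\pi)$. These are non-zero trigonometric polynomials of degree at most $2\ell$, with a non-zero limit. Their largest coefficients are therefore bounded below, uniformly in $j\ge1$.

*Step 2: one level.* We work periodically, and identify a symbol with its convolution operator. Let $f=\sum_mc_m\phi_{j,m}$. The projection of $\bar f$ onto the span of the $\phi_{j,m}$ has coefficients $Tc=\overline{\gamma_j*c}$. The map $T$ is a real-linear contraction, and $T^2$ has symbol $|\Gamma_j|^2$. Hence $0\le D_j\le1$ and

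$$\|D_jc\|=\|c-T^2c\|\le2\|c-Tc\|\le4\|\operatorname{Im}f\|.$$

Let $x$ be the vector of coefficients of $f$ at depth $j+1$. Shifting $c$ by two places shifts $x$ by one place. So $F_jx$ is the corresponding vector for $D_j(\cdot+\pi)D_jc$, and

$$\|F_jx\|\le4\|\operatorname{Im}f\|.\tag{14}$$

Up to a shift, $F_j$ is a scalar times at most $4\ell$ factors $\alpha+\beta e^{i\omega}$ with $\max(|\alpha|,|\beta|)=1$. The modulus of the scalar is at least $2^{-4\ell}$ times that of the largest coefficient, so it is bounded below.

Suppose that a periodic sequence $u$ has $s$ non-zero entries and at least one zero entry. If $|\alpha|=1$ and $w_m=\alpha u_m+\beta u_{m-1}$, then working back to a zero entry gives $|u_m|\le|w_m|+\dots+|w_{m-s+1}|$. So $\|u\|\le s\|w\|$. The case $|\beta|=1$ is symmetric.

Each factor at most doubles the size of the support. Therefore, if $x$ has $s\ge1$ non-zero entries and $n/2^{j+1}>2^{4\ell}s$, then (14) gives

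$$\|x\|\le Ks^{4\ell}\|\operatorname{Im}f\|\le(e^{K's}-1)\|\operatorname{Im}f\|.\tag{15}$$

*Step 3: all levels.* Take $K_0\ge\max(2^{4\ell},2K')$, and let $Wf$ be supported on $S$. Write $f=f_1+\dots+f_q$ according to the occupied depths, finest first, and let $f_l$ have $s_l$ terms. Put

$$\sigma_l=\|\operatorname{Im}f\|+\sum_{i<l}\|f_i\|\ \ge\ \|\operatorname{Im}(f_l+\dots+f_q)\|.$$

All the depths are at least two, so (15) applies to $f_l+\dots+f_q$. It gives $\sigma_{l+1}\le e^{K's_l}\sigma_l$. Hence $\|f\|\le\sigma_{q+1}\le e^{K'k}\|\operatorname{Im}f\|$, and (3) completes the proof. ∎

### C.2 Sparse real signals

**Lemma 6** *For each $j\ge2$ there is a real unit sequence $h$, supported on an interval of length at most $K2^j$, with a finite wavelet expansion at depths at most $j$. At each depth $i\le j$ it has at most $K$ non-zero coefficients, of total energy at most $K2^{i-j}$.*

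**Proof.** Consider real step sequences with $m=4\ell+4$ consecutive steps of length $2^{j-2}$, starting at the origin. Their support meets at most $m/4+\ell$ of the $\phi_{j,k}$. Orthogonality to all the $\phi_{j,k}$ thus imposes at most $4\ell+2<m$ real conditions. Let $h$ be a unit solution. Its expansion uses only depths at most $j$.

Every wavelet sums to zero, so its coefficient vanishes unless it straddles a jump of $h$. This leaves at most $(m+1)\ell$ coefficients at each depth. Since $|h(t)|^2\le2^{2-j}$, each coefficient at depth $i$ has squared modulus at most $\ell2^i2^{2-j}$. ∎

### C.3 Bounds on $\nu$

Lemma 6 shows that $\nu<\infty$. By lemma 5, applied with a long period, a non-zero real finite expansion contains a term of depth one.

It also contains a term of greater depth. Otherwise, apply the argument for $T$ in step 2 to the $\psi_{1,k}$ on $\mathbb Z$. The finitely supported coefficient sequence would be annihilated by $1-|\Gamma|^2$, where $\Gamma$ is formed from $\psi_{1,0}$. Then $|\Gamma|\equiv1$, so $b$ would be real up to a phase and $a$ would be real. Hence $\nu\ge2$.

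For Lawton's filter, $\sum b_m\zeta^m$ is a multiple of $(1-\zeta)^3(1+\beta\zeta+\zeta^2)$ with $\beta$ not real. Let $h$ be a non-zero real finite expansion with $s$ terms of depth one, and let $u$ be its third forward difference. The coefficient of $\psi_{1,k}$ vanishes exactly when

$$u_{2k+1}=0\quad\text{and}\quad u_{2k}+u_{2k+2}=0.$$

So $w_t=u_{t-1}+u_{t+1}$ has at most $3s$ non-zero entries. But $h$ has three vanishing moments, so the non-zero sequence $w$ has six. By the Vandermonde determinant, $w$ has at least seven non-zero entries. Thus $s\ge3$ and $\nu\ge4$.

Conversely, $\psi_{2,0},\psi_{1,0},\dots,\psi_{1,5}$ are supported on $\{0,\dots,15\}$, and their complex span has real dimension 14. Imaginary parts of its members have three vanishing moments, so they lie in a space of dimension 13. Some non-zero member is therefore real, and $\nu\le7$.

### C.4 Evaluating $\Lambda^*$

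Suppose that $\lambda(S)\ge\lambda_0$ for every $S\subseteq I$ with $|S|<k$ and no $k$-coarse index. Then

$$\frac1{\Lambda^*}\ge\min\left\{\lambda_0,\ \frac k{2\log n},\ \frac1{2\log(2K_0k)}\right\}.\tag{16}$$

Indeed, we need only consider families of non-empty sets in (4), so $M\le n$. If $M\le2K_0k$, the third bound applies. Otherwise some set has no $k$-coarse index, and one of the first two bounds applies to it.

*Part (a).* Translates of a real expansion with $\nu$ terms give at least $n/K$ disjoint sets of size $\nu$ and leakage zero. Hence $\Lambda^*\ge(2/\nu)\log(n/K)$.

For the reverse bound, we show that (16) holds for large $n$ with $k=\nu$ and a constant $\lambda_0>0$. If not, there is a sequence of unit vectors $f$, with $n\to\infty$ and $\|\operatorname{Im}f\|\to0$, each having fewer than $\nu$ terms and no $\nu$-coarse term. Pass to a subsequence along which the number of terms is fixed, the coefficients converge, and each depth is constant or tends to infinity. Split $f=f'+f''$ into the terms of constant and of growing depth.

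The support of $f'$ has bounded size, and $f''$ tends to zero uniformly. So $\operatorname{Im}f'$ and $\operatorname{Im}f''$ are asymptotically orthogonal, and both tend to zero in norm. Lemma 5 now gives $\|f''\|\to0$.

Along a further subsequence, the terms of $f'$ fall into groups of bounded diameter whose mutual cyclic distances tend to infinity. Some group has a non-zero limiting norm. Translate it into a fixed bounded interval by a multiple of $2^j$, where $j$ is its greatest depth, and take a subsequential limit. The result is a non-zero real expansion with fewer than $\nu$ terms, which is a contradiction. Hence $\Lambda^*\le(2/\nu)\log n$ for large $n$.

*Part (b).* Now $I$ contains no index of depth one. Take $k=\lfloor(\log\log n)/(2K_0)\rfloor$. By lemma 5, (16) holds with $\lambda_0=(\log n)^{-1/2}$. This gives $\Lambda^*\le K\log n/\log\log n$.

For the lower bound, apply lemma 6 with $j=r+\lceil\log_2\log n\rceil$. Let $S$ index the non-zero coefficients of $h$ at depths greater than $r$. Then $|S|\le K\log\log n$ and $\lambda(S)\le K/\log n$. Since $2^j\le2\sqrt n\log n$, translation gives at least $n^{1/3}$ disjoint sets of this kind for large $n$. By (4), $1/\Lambda^*\le K\log\log n/\log n$. ∎
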